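# Host Profit Maximization on Expanders: Attainable Market Shares and the Price of User Flexibility

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Dynamic State Switching model of Chang et al., a social network host sells adoptions to $h$ competing merchants. A user may move to a product that is more popular among her friends and that the host ranks higher. The host ranks by unit price. We ask which divisions of the market any algorithm can deliver.

We answer this for large regular expanders of fixed degree, with weighted-cascade weights, a sufficiently small second eigenvalue and a small fraction of seeds. Up to a small additive error, a division is attainable *if and only if every surviving product is at least as large as each product ranked above it*. On these networks, when merchants pay for delivered adoptions, there are three consequences.

1. Without bonuses, ranking by price loses a factor $(1+o(1))\ln h/\ln\ln h$ of revenue in the worst case, and this is tight. Ranking by increasing target share removes the loss.
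2. Keeping all merchants in the market loses a factor $h$ in the worst case, and this is tight.
3. For fixed $h$, the factor $h$ in the profit guarantee of Chang et al. can be replaced by 1, up to a small additive error.

For revenue computed from expected spreads, as in the original formulation, we construct directed networks on which both losses also occur.

## 1 INTRODUCTION

Influence maximization [8] chooses seed users so that a product spreads widely. When the network belongs to a host who serves several merchants, the host must also decide how the adoptions are divided [1, 6, 10]. Chang et al. [3] formalize this as *host profit maximization*. Each merchant names a quota and a budget, the host pays for the seeds, and products spread under the Dynamic State Switching (DSS) model. In this model users can change products, but only toward one that pays the host more per adoption.

Chang et al. state a greedy guarantee whose loss term grows linearly with the number $h$ of merchants. They also give two heuristics that balance adoptions among merchants, sacrificing at most 10% of the profit in their experiments. To see how far these results can be improved, one needs to know which outcomes the model permits. We determine this on strong regular expanders of fixed degree, which include almost all large regular graphs of sufficiently high constant degree.

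**Attainable Shares.** On an expander most users see roughly the global market shares among their friends. A product that is smaller than a higher-ranked rival therefore loses almost all its customers. Under the price ranking, *the merchant who pays most must be the smallest survivor*. Our main theorem shows that this is the only obstruction. Although adoption favors whichever product leads, every seed set can be divided so that the diffusion ends near any prescribed division that avoids the obstruction.

**Two Kinds of Revenue.** We distinguish the expected payment for the adoptions delivered from the payment evaluated at the expected number of adoptions, which is the objective in [3]. The revenue that our algorithms secure is valid under both measures. Our impossibility results on expanders concern the first, and § 5 treats the second on constructed networks.

**Contributions and Roadmap.** The first four items are for the expanders of Definition 2. They hold up to small additive errors when seeds are a small fraction of the users.

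- We characterize the attainable shares (§ 2.3, § 3.1).
- For fixed $h$, we obtain the single-merchant profit guarantee, with no factor $h$, for delivered revenue (§ 3.2).
- We determine the asymptotic worst-case loss of delivered revenue caused by the price ranking, and give a ranking that avoids it (§ 3.3).
- We determine the best delivered balance and its worst-case cost (§ 4).
- We reproduce the losses under the objective of [3] on directed networks (§ 5).
- We review related work (§ 6) and state what remains open (§ 7).

## 2 PRELIMINARIES

The network $G=(V,E)$ has $n$ users and edge weights $w_{u,v}$ with $\sum_u w_{u,v}\le1$. There are $h\ge2$ merchants. An *allocation* $\mathbb S=(S_1,\dots,S_h)$ is a division of a seed set $S$ into disjoint, possibly empty, parts. Its cost is $C(S)=\sum_{v\in S}c(v)$, where $c(v)>0$. We write $|x|$ for the $\ell_1$ norm of a vector and $\nu(A)=|A|/n$ for $A\subseteq V$.

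### 2.1 The DSS Propagation Model

A *ranking* is a strict partial order $\succ$ on the products. Every user $v$ draws an independent uniform threshold $\theta_v\in(0,1]$. Let $A_i^t$ be the set of users holding product $i$ after step $t$, with $A_i^0=S_i$, and let $w_i^t(v)=\sum_{u\in A_i^t}w_{u,v}$. Step $t+1$ applies the following rules to all users simultaneously.

**(1) Activation.** An inactive user $v$ becomes active if $\sum_i w_i^t(v)\ge\theta_v$.

**(2) Adoption.** A newly active user takes a product that maximizes $w_i^t(v)$.

**(3) Switching.** A non-seed user $v\in A_i^t$ moves to a product $j\succ i$ with $w_j^t(v)>w_i^t(v)$, if one exists.

When several products qualify, a case left open in [3], a fixed rule chooses using only the set of qualifying products and the order of their weights. The process stops when nothing changes. Each user changes state at most $h$ times.

The final *share vector* is $X=(\nu(A_i^\infty))_{i\le h}$. The active set follows the linear threshold (LT) model and does not depend on the ranking or on how $S$ is divided. We write $s(S)=\mathbb E|X|$.

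### 2.2 Problem Definition

Merchant $i$ has quota $I_i>0$, budget $B_i>0$ and unit price $p_i=B_i/I_i$. Let $p=\max_ip_i$. The model of [3] uses the *price ranking*, in which $j\succ i$ iff $p_j>p_i$. The *empty ranking* turns switching off.

**Definition 1. (Revenue).** For a bonus rate $\rho\in[0,1]$, the payment for shares $x$ is
$$r(x)=\sum_i p_i\big(\rho\,nx_i+(1-\rho)\min\{nx_i,I_i\}\big).$$
The *delivered revenue* of an allocation is $R(\mathbb S)=\mathbb E\,r(X)$. Its *nominal revenue* is $\bar R(\mathbb S)=r(\mathbb EX)$. Profit is revenue minus cost.

Nominal revenue is the revenue of [3] with its default penalty $\gamma_p=1$ and reward $\gamma_r=\rho$. The function $r$ is nondecreasing, concave and $pn$-Lipschitz. In particular $R\le\bar R$.

**Definition 2. (Good network).** Let $G$ be a simple undirected $d$-regular graph with weighted-cascade weights $1/d$. Let $W$ be its weight matrix and $\lambda$ the second largest absolute value of an eigenvalue of $W$. For $\epsilon\in(0,1)$, we call $G$ *$\epsilon$-good* if
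$$\lambda\le\Big(\frac{\epsilon}{40h}\Big)^3\quad\text{and}\quad n\ge n_0(h,d,\epsilon),$$
where $n_0$ is the constant defined in Appendix B.

For fixed $d$, a random $d$-regular graph has $\lambda\le 2\sqrt{d-1}/d+o(1)$ with high probability [5]. It is therefore $\epsilon$-good when $d$ is a large enough constant and $n\to\infty$.

**Definition 3. (Sustainable shares).** A vector $x\ge0$ is *sustainable* if $x_i\ge x_j$ whenever $x_i>0$ and $j\succ i$. The set of sustainable vectors is denoted by $K$.

The set $K$ is closed under scaling but is generally not convex. Under the empty ranking every $x\ge 0$ is sustainable.

**Example 1.** *With two merchants and $p_1>p_2$, a vector is sustainable under the price ranking iff $x_2=0$ or $x_1\le x_2$. The better-paying merchant can have all the adoptions or at most half of them, but nothing in between.*

### 2.3 Problem Characteristics

Let $G$ be regular with weighted-cascade weights, and let $f:V\to[-1,1]$ have mean $\bar f$ and support $U$. Since $\|Wf-\bar f\|_2\le\lambda\|f\|_2$, Chebyshev's inequality gives
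$$\nu\{v:|Wf(v)-\bar f|\ge a\}\le\lambda^2\nu(U)/a^2\qquad(a>0).\tag{1}$$

**Theorem 1. (Exclusion).** *Let $G$ be a simple undirected regular graph with weighted-cascade weights. For every ranking, allocation and choice of thresholds, there is $y\in K$ with $y\le X$ and*
$$|X-y|\le\nu(S)+h\lambda^{2/3}.$$

*Proof.* Let $A_i$ be the final sets, $\tau=\lambda^{2/3}$, and $J=\{i:\nu(A_i\setminus S)>\tau\}$. Take $i\in J$ and $j\succ i$, and put $f=\mathbf 1_{A_j}-\mathbf 1_{A_i}$. The process has stopped, so $Wf\le0$ on $A_i\setminus S$. If $X_j-X_i\ge\tau$, then (1) gives $\nu(A_i\setminus S)\le\lambda^2/\tau^2=\tau$, a contradiction. Hence $X_j<X_i+\tau$.

Set $y_j=\min\{X_i:i\in J,\ i\preceq j\}$ for $j\in J$, and $y_j=0$ otherwise. Then $y\le X$, and $y\in K$ by transitivity. For $j\in J$ we have $X_j-y_j\le\tau$. For $j\notin J$ we have $X_j\le\nu(S_j)+\tau$. Summing over $j$ proves the claim. □

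On an $\epsilon$-good network the error is at most $\nu(S)+\epsilon$. If each seed costs at least $p/\epsilon$, every profitable allocation has $\nu(S)\le\epsilon$, because revenue is at most $pn$. The default costs $c(v)=\mu d$ of [3] meet this condition once $d\ge p/(\mu\epsilon)$.

## 3 HOST PROFIT MAXIMIZATION

We first prove the converse of Theorem 1 (§ 3.1). We then use it to select seeds (§ 3.2) and to measure the loss caused by the price ranking (§ 3.3).

### 3.1 The Steer Algorithm

Because adoption amplifies any lead, we do not divide seeds in proportion to the target. Algorithm 1 searches for suitable proportions instead. The grid size $M$ and the numbers of simulations are constants depending on $h,d,\epsilon$.

> **Algorithm 1** Steer
> **Input:** seed set $S$, target $z\in K$ with $|z|=1$
> **Output:** a division of $S$
> 1. Compute an estimate $\tilde s$ of $s(S)$ by simulation.
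> 2. For each probability vector $q$ with coordinates in $\frac1M\mathbb Z$, draw ten divisions, giving each seed to merchant $i$ independently with probability $q_i$.
> 3. Estimate $\mathbb E|X-\tilde sz|$ for each division by simulation.
> 4. Return the division with the smallest estimate.

**Theorem 2. (Attainability).** *Let $G$ be $\epsilon$-good. For every ranking, every $S\subseteq V$ and every $z\in K$ with $|z|=1$, some division of $S$ satisfies*
$$\mathbb E\,|X-s(S)z|\le\epsilon.$$
*For fixed $h,d,\epsilon$, Steer finds one in time $O(n)$ with probability at least $0.99$.*

The proof (Appendix B) examines the diffusion at a constant time $T$, when almost all activation is over. At that time the shares are concentrated and their means depend continuously on $q$. A fixed-point argument can therefore place them anywhere. Switching may continue long after $T$, and the following lemma (Appendix A) shows that it cannot move strictly sustainable shares far.

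**Lemma 1. (Stability).** *Let $G$ be as in Theorem 1, with $\lambda^2\le g^3/512$ for some $0<g\le1$. Let $X^T$ be the share vector after step $T$. Suppose that only products in $J$ have seeds, and that $X_i^T\ge X_j^T+g$ for all $i,j\in J$ with $j\succ i$. If at most $gn/32$ users are activated after step $T$, then $|X-X^T|\le g/4$.*

Some restriction on the degree is necessary in Theorem 2. The complete graph has $\lambda=1/(n-1)$, yet all its active non-seed users adopt the same product.

### 3.2 Seed Selection

**Revisiting ROI-Greedy.** Put $\phi(R,C)=R-C-C\ln(R/C)$ for $R>C>0$, and $\phi=0$ otherwise. For one merchant, ROI-Greedy [7] earns at least $\phi(R,C)$, where $R$ and $C$ are the revenue and cost of an optimal solution. The guarantee stated in [3, Theorem 4], for nominal revenue on arbitrary networks, multiplies the logarithmic term by $h$. On good networks, Theorem 2 reduces seed selection to the single-merchant problem.

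**Theorem 3. (Approximation Guarantee).** *Fix $h,d,\epsilon$ and let $G$ be $\epsilon$-good. Each of the following can be computed in polynomial time with probability at least $0.98$.*

*(a) For a given ranking, if all costs are at least $p/\epsilon$: an allocation $\mathbb S$ such that, for every allocation $\mathbb S^o$,*
$$R(\mathbb S)-C(S)\ge\phi\big(R(\mathbb S^o),C(S^o)\big)-6\epsilon pn.$$

*(b) For arbitrary costs: a total ranking and an allocation $\mathbb S$ such that, for every allocation $\mathbb S^o$ run under any ranking,*
$$R(\mathbb S)-C(S)\ge\phi\big(\bar R(\mathbb S^o),C(S^o)\big)-3\epsilon pn.$$

The ranking in (b) places merchants with *smaller target shares higher*, which makes the target sustainable. The proof is in Appendix C.

### 3.3 The Price of User Flexibility

Let $\Phi(t)=\max\{r(x):x\ge0,\ |x|=t\}$. Under any ranking, no division of $S$ has delivered or nominal revenue above $\Phi(s(S))$. By Theorem 2, a good network attains this value within $\epsilon pn$ if switching is turned off, or if products are ranked by increasing target share. We now determine how much of it the price ranking retains.

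Let $m_h$ be the largest integer $m$ with $(m/2)^m\le h$, let $L_h=\sum_{i\le h}1/i$, and put
$$\alpha_h=\frac1{m_h+2},\qquad \beta_h=\min\Big\{\frac{h+1}{2h},\ \frac{1+\ln L_h}{L_h}\Big\}.$$
Both quantities are $(1+o(1))\ln\ln h/\ln h$.

**Theorem 4. (Price of Flexibility).** *Let $G$ be $\epsilon$-good.*

*(a) For all contracts and every $S$, some division of $S$ has delivered revenue at least $\max\{\rho,\alpha_h\}\,\Phi(s(S))-\epsilon pn$ under the price ranking.*

*(b) For every uniform seed cost and every $\rho$, there are contracts for which every allocation has delivered profit at most*
$$\big(\rho+(1-\rho)\beta_h+2\epsilon\big)pn$$
*under the price ranking. For the same contracts, the empty ranking and the reversed price ranking each allow delivered profit at least $(1-5\epsilon)pn$.*

The proof is in Appendix D. Let $\epsilon\to0$ and then $h\to\infty$. The worst-case fraction of revenue retained is $(1+o(1))\ln\ln h/\ln h$ without bonuses, and it tends to $\rho$ for fixed $\rho>0$. At the defaults $h=5$ and $\rho=0.3$ of [3], part (b) already gives a loss approaching 28% of the profit.

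## 4 LIMITS OF BALANCE-SENSITIVE ALGORITHMS

The heuristics of [3, § 4] raise the lowest ratio of adoptions to quota, and try to leave no merchant without adoptions. We determine the limits of both aims. Define the *effective quota* $\hat I_i=\max\{I_j:j\succeq i\}$.

**Theorem 5. (Price of Balance).** *Let $G$ be $\epsilon$-good, let $S\subseteq V$, and put $\delta=\epsilon+\nu(S)$.*

*(a) For every ranking,*
$$\left|\ \max_{\text{divisions of }S}\ \mathbb E\min_i\frac{nX_i}{I_i}\ -\ \frac{n\,s(S)}{\sum_i\hat I_i}\ \right|\le\frac{\delta n}{\min_iI_i}.$$

*(b) Use the price ranking with $p_1>\dots>p_h$. In every outcome in which all shares exceed $\delta$, we have $X_1\le|X|/h+\delta$. Conversely, some division has expected distance at most $\epsilon$ from equal shares and delivered revenue at least $\Phi(s(S))/h-\epsilon pn$.*

*Proof.* (a) Let $y\in K$ have $\min_i ny_i/I_i=t>0$. All its coordinates are positive, so $ny_i\ge ny_j\ge tI_j$ whenever $j\succeq i$. Thus $t\le n|y|/\sum_i\hat I_i$. The minimum ratio is $(n/\min_iI_i)$-Lipschitz in the shares, so Theorem 1 gives the upper bound. The vector $\hat I/|\hat I|$ is sustainable by transitivity, and Theorem 2 with this target gives the lower bound.

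(b) The vector $y$ of Theorem 1 has only positive coordinates, so $y_1\le|y|/h\le|X|/h$. For the converse, equal shares are sustainable. By concavity, each merchant pays for share $s(S)/h$ at least $1/h$ of what she pays for share $s(S)$. Now apply Theorem 2. □

The factor $h$ in (b) is tight for every $\rho$. Suppose $I_1=n$ and all other prices are at most $\epsilon p$. An outcome in which all shares exceed $\delta$ pays at most $pn(|X|/h+\delta+\epsilon)$, whereas giving every seed to merchant 1 pays $pn|X|$. So no algorithm can turn the 10% sacrifice observed in [3] into a guarantee.

**Example 2.** *The ten quotas in [3, Table 1] sum to 65,000. Their effective quotas under the price ranking sum to 76,000. On a good network with small $\delta$ and proportionally scaled quotas, meeting all ten therefore takes about 17% more adoptions than were ordered. Ranking by increasing quota removes this excess.*

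## 5 NOMINAL REVENUE

Since $K$ is not convex, Theorem 1 does not force $\mathbb EX$ to be near $K$. The next construction (Appendix E) makes the outcome almost deterministic, so that exclusion also holds in expectation.

**Theorem 6. (Exclusion in Expectation).** *For every probability vector $z\in\mathbb R^h$ and $\epsilon\in(0,1)$, there is a weighted directed network with $h$ distinguished users, called sources, such that:*

*(a) under the empty ranking, giving source $i$ to merchant $i$ yields $|\mathbb EX-z|\le\epsilon$;*

*(b) under any ranking, every allocation that seeds only sources has $|\mathbb EX-y|\le\epsilon$ for some $y\in K$ with $|y|\le1$.*

Let each source cost $\epsilon pn/h$ and every other user cost more than $pn$. Profitable allocations then seed only sources.

Take $z$, the quotas and the relative prices from Appendix D. By (2) there, the optimal *nominal* profit under the price ranking is at most $(\rho+(1-\rho)\beta_h+\epsilon)pn$. Without switching it is at least $(1-3\epsilon)pn$.

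Likewise, for any distinct prices, a profitable allocation whose expected shares all exceed $\epsilon$ gives the best-paying merchant an expected share of at most $1/h+\epsilon$. Giving her all the sources yields at least $1-\epsilon$. Both losses therefore occur under the objective of [3].

## 6 RELATED WORK

**Viral Marketing.** The closest work is [3], from which we take the model, the contracts and the balance objective. None of our proofs uses its theorems. Lu et al. [10] first select seeds and then divide them fairly, in a model without switching, and we follow that two-stage plan. Aslay et al. [1] and Han et al. [6] maximize host revenue when advertisements spread independently. Tong et al. [14] prove hardness of approximation for general multi-cascade rules. Our impossibility results are unconditional and hold regardless of computing power.

**Profit Maximization.** The function $\phi$ and ROI-Greedy are due to Jin et al. [7]. Reverse sampling is due to Borgs et al. [2]. Schoenebeck et al. [12] use reverse walks to analyze undirected LT networks.

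**Opinion Dynamics.** Spectral arguments like (1) are standard for majority dynamics [11, 15] and bootstrap percolation [4]. Theorem 1 and Lemma 1 adapt them. In [11, 15], a sufficient lead on an expander produces unanimity. With one-way switching, a full-dimensional set of divided markets is stable, and we show that all of it can be reached. The fixed-point step in Theorem 2 is modeled on fair-division arguments [13].

## 7 CONCLUSION

On good networks with few seeds, the shares that a host can deliver are, up to small error, exactly the sustainable ones. This yields tight worst-case prices of flexibility and balance for delivered revenue, and a ranking that avoids the first loss.

The results on good networks are asymptotic. Our $n_0$ is $d^{O(d\log(h/\epsilon))}$, and we make no claim about networks with strong community structure. We have also not determined which vectors of *expected* shares outside $K$ an expander can attain.

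## REFERENCES

[1] C. Aslay, F. Bonchi, L. V. S. Lakshmanan, and W. Lu. 2017. Revenue maximization in incentivized social advertising. *PVLDB* 10, 11.

[2] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*. 946–957.

[3] X. Chang, X. Ke, L. Chen, C. Ge, Z. Wei, and Y. Gao. 2023. Host profit maximization: Leveraging performance incentives and user flexibility. *PVLDB* 17, 1, 51–64.

[4] A. Coja-Oghlan, U. Feige, M. Krivelevich, and D. Reichman. 2015. Contagious sets in expanders. In *SODA*.

[5] J. Friedman. 2008. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS* 195, 910.

[6] K. Han, B. Wu, J. Tang, S. Cui, C. Aslay, and L. V. S. Lakshmanan. 2021. Efficient and effective algorithms for revenue maximization in social advertising. In *SIGMOD*. 671–684.

[7] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. 2021. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *PVLDB* 14, 10, 1756–1768.

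[8] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*. 137–146.

[9] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. 1929. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae* 14, 132–137.

[10] W. Lu, F. Bonchi, A. Goyal, and L. V. S. Lakshmanan. 2013. The bang for the buck: Fair competitive viral marketing from the host perspective. In *KDD*. 928–936.

[11] E. Mossel, J. Neeman, and O. Tamuz. 2012. Majority dynamics and aggregation of information in social networks. arXiv:1207.0893.

[12] G. Schoenebeck, B. Tao, and F.-Y. Yu. 2020. Limitations of greed: Influence maximization in undirected networks re-visited. arXiv:2002.11679.

[13] F. E. Su. 1999. Rental harmony: Sperner's lemma in fair division. *American Mathematical Monthly* 106, 10, 930–942.

[14] G. Tong, R. Wang, and Z. Dong. 2019. On multi-cascade influence maximization: Model, hardness and algorithmic framework. arXiv:1912.00272.

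[15] A. N. Zehmakan. 2018. Opinion forming in Erdős–Rényi random graph and expanders. In *ISAAC*. arXiv:1805.12172.

## APPENDIX

### A PROOF OF LEMMA 1

Write $A_i=A_i^T$. Let $\Lambda$ be the set of users activated after step $T$, and let
$$Z=\{v:|W\mathbf 1_{A_i}(v)-X_i^T|\ge g/4\text{ for some }i\}.$$
By (1), $\nu(Z)\le16\lambda^2\sum_iX_i^T/g^2\le g/32$.

Let $D_t$ be the set of users who change state in at least one of the steps $T+1,\dots,t$. These sets increase with $t$, and $D_T=\emptyset$. We show by induction that $\nu(D_t)\le g/8$.

Take $v\in D_{t+1}\setminus(\Lambda\cup Z)$. Then $v\in A_i$ for some $i\in J$. Its first change after $T$ is a switch, at some step $t'+1\le t+1$, to a product $j\in J$ with $j\succ i$. Users outside $D_t$ have the same state after steps $T$ and $t'$. Hence
$$0<w_j^{t'}(v)-w_i^{t'}(v)\le W\mathbf 1_{A_j}(v)-W\mathbf 1_{A_i}(v)+2W\mathbf 1_{D_t}(v)<-\frac g2+2W\mathbf 1_{D_t}(v).$$
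So $W\mathbf 1_{D_t}(v)$ exceeds its mean $\nu(D_t)$ by at least $g/8$. By (1), the fraction of such users is at most $64\lambda^2\nu(D_t)/g^2\le g/16$. Therefore
$$\nu(D_{t+1})\le g/32+g/32+g/16=g/8.$$
Each user who changes state contributes at most $2/n$ to $|X-X^T|$. □

### B PROOF OF THEOREM 2

Let $g=\epsilon^2/(200h^2)$, so that Definition 2 gives $\lambda^2\le g^3/512$. Let $T$ be the least integer with $(1-1/d)^T\le g^2/32$. Put
$$b=(d+1)^T,\qquad M=\lceil2hb/g\rceil,\qquad n_0=16h^3b^2/g^3.$$
Write $s=s(S)$. We first find a grid point $q'$ with $\mathbb E|X-sz|\le\epsilon/4$, where the expectation includes the random division. If $s\le\epsilon/8$, every grid point works. So assume $s>\epsilon/8$.

**Step 1: Late activation is rare.** We use the live-edge description of LT [8]. Every user points to an independent uniform neighbor. A user $v$ is activated at step $t$ iff the pointer walk $v=v_0,v_1,\dots$ first meets $S$ at $v_t$.

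This gives the same law of activation times as the thresholds. Indeed, in both descriptions an inactive user is activated next, independently given the past, with probability $a/(1-a')$. Here $a$ is the weight of her newly active neighbors and $a'$ is the weight of her earlier active neighbors.

If $v$ is activated after step $T$, then $v_0,\dots,v_{T+1}$ are distinct. So none of $v_1,\dots,v_T$ points back to its predecessor. Revealing pointers along the walk bounds this probability by $(1-1/d)^T$.

The fraction $\ell$ of users activated after step $T$ therefore has $\mathbb E\ell\le g^2/32$, and $\Pr[\ell>g/32]\le g$. Put $s_T=s-\mathbb E\ell\ge\epsilon/10$.

**Step 2: Shares at time $T$ are local.** Let $F(q)=\mathbb EX^T$ when seeds are assigned independently according to $q$. The state of a user after step $T$ depends only on thresholds and assignments within distance $T$, which involves at most $b$ users. Coupling the assignments gives $|F(q)-F(q')|\le b|q-q'|$.

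Users at distance more than $2T$ have independent states, so $\operatorname{Var}X_i^T\le b^2/n$. Hence
$$\Pr\big[|X^T-F(q)|>g/2\big]\le\frac{4h^3b^2}{g^2n}\le\frac g4.$$

**Step 3: Choosing $q$.** Let $J$ be the support of $z$. List it as $j_1,\dots,j_m$ with higher-ranked products first. Put $u_{j_a}=2a/(m(m+1))$ and $u=0$ outside $J$, and define
$$y=s_T\Big(\big(1-\tfrac\epsilon{10}\big)z+\tfrac\epsilon{10}u\Big).$$
Then $|y|=s_T$ and $|y-sz|\le\epsilon/5+g$. For $i,j\in J$ with $j\succ i$, sustainability of $z$ gives $y_i-y_j\ge s_T\epsilon/(10h^2)\ge2g$.

Consider the simplex of probability vectors supported in $J$. The KKM lemma [9] states that closed subsets $(Q_i)_{i\in J}$ have a common point if, for every nonempty $J'\subseteq J$, the face of vectors supported in $J'$ lies in $\bigcup_{i\in J'}Q_i$.

Take $Q_i=\{q:F_i(q)\ge y_i\}$, which is closed by Step 2. A product without seeds is never adopted. So for $q$ supported in $J'$,
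$$\sum_{i\in J'}F_i(q)=s_T\ge\sum_{i\in J'}y_i,$$
and the hypothesis holds. A common point $q$ has $F(q)\ge y$. The totals are equal, so $F(q)=y$.

Round $q$ to a grid point $q'$ supported in $J$ with $|q-q'|\le h/M$. Then $|F(q')-y|\le g/2$.

**Step 4: The shares persist.** Under $q'$, with probability at least $1-5g/4$, both $|X^T-y|\le g$ and $\ell\le g/32$ hold. In that event Lemma 1 applies and gives $|X-y|\le5g/4$. Since $|X-sz|\le2$ always,
$$\mathbb E|X-sz|\le\frac\epsilon5+g+\frac{5g}4+\frac{5g}2\le\frac\epsilon4.$$

**Step 5: The algorithm.** By Markov's inequality, a division drawn from $q'$ has expected error at most $\epsilon/2$ with probability at least $1/2$. So one of the ten does, except with probability $2^{-10}$.

The number of candidates is constant. By Hoeffding's inequality, constantly many simulations make $\tilde s$ and all empirical means accurate within $\epsilon/8$, except with probability $0.005$. Each estimate is then within $\epsilon/4$ of the true error $\mathbb E|X-sz|$, and the returned division has error at most $\epsilon$.

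One simulation takes time $O(n)$. Each user changes state at most $h$ times, and after step 1 a user needs examining only when she or a neighbor has just changed. □

### C PROOF OF THEOREM 3

**The greedy bound.** We need the bound of [7] against an arbitrary set, so we include its short proof. Let $f$ be monotone and submodular with $f(\emptyset)=0$. ROI-Greedy repeatedly adds the user with the largest ratio of marginal value to cost, while that ratio exceeds 1. Every step has positive profit.

Fix a set $O$ with $F=f(O)>C=C(O)>0$. At a current value $u<F-C$, submodularity provides a ratio of at least $(F-u)/C>1$. The step from $u$ to $u'$ therefore has profit at least $(u'-u)(1-C/(F-u))$. The last factor decreases in $u$, so the total profit is at least
$$\int_0^{F-C}\Big(1-\frac C{F-u}\Big)du=\phi(F,C).$$

**Sampling.** Draw $O(n/\epsilon^2)$ independent pointer walks from uniform users, and let $\hat s(S)$ be the fraction that meet $S$ [2]. This is a coverage function with mean $s(S)$. By Hoeffding's inequality and a union bound, $|\hat s(S)-s(S)|\le\epsilon$ for all $S$ with probability at least $0.99$. Assume that this holds.

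**Part (a).** The set $K$ is the union, over nonempty sets $J$ of products, of the convex cones
$$K_J=\{x\ge0:\ x\text{ is supported in }J,\ \ x_i\ge x_j\text{ for all }i,j\in J\text{ with }j\succ i\}.$$
Let $\Psi_J(t)=\max\{r(x):x\in K_J,\ |x|=t\}$, which is the value of a linear program, and let $\Psi=\max_J\Psi_J$. Each $\Psi_J$ is concave, nondecreasing and $pn$-Lipschitz, with $\Psi_J(0)=0$. So $f_J=\Psi_J\circ\hat s$ is monotone and submodular.

Run ROI-Greedy for every $J$, and keep the pair $(J,S)$ with the largest $f_J(S)-C(S)$. For every $S^o$,
$$f_J(S)-C(S)\ge\phi\big(\Psi(\hat s(S^o)),C(S^o)\big).$$
Choose $z\in K_J$ with $|z|=1$ and $r(\hat s(S)z)=f_J(S)$, and run Steer. When it succeeds, $R(\mathbb S)\ge f_J(S)-2\epsilon pn$.

It remains to bound $R(\mathbb S^o)$. We may assume $R(\mathbb S^o)>C(S^o)$, so that $\nu(S^o)\le\epsilon$. For the outcome $X$ of $\mathbb S^o$, Theorem 1 gives $r(X)\le\Psi(|X|)+2\epsilon pn$. The law of $|X|$ is the same for all divisions, so Theorem 2 gives $\mathbb E\big||X|-s(S^o)\big|\le\epsilon$. Hence
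$$R(\mathbb S^o)\le\Psi(\hat s(S^o))+4\epsilon pn.$$
Since $\phi$ is nondecreasing and 1-Lipschitz in its first argument, (a) follows.

**Part (b).** Run ROI-Greedy on $\Phi\circ\hat s$, and choose a probability vector $z$ with $r(\hat s(S)z)=\Phi(\hat s(S))$. Rank products with smaller $z_i$ higher, breaking ties arbitrarily. Then $z\in K$, and Steer gives $R(\mathbb S)\ge\Phi(\hat s(S))-2\epsilon pn$. Under any ranking,
$$\bar R(\mathbb S^o)\le\Phi(s(S^o))\le\Phi(\hat s(S^o))+\epsilon pn,$$
and (b) follows in the same way. □

### D PROOF OF THEOREM 4

**Part (a).** Write $s=s(S)$. By Theorem 2, it suffices to find a sustainable vector of total $s$ that pays at least $\max\{\rho,\alpha_h\}\Phi(s)$. Giving everything to a best-paying merchant is sustainable and pays at least $\rho pns\ge\rho\Phi(s)$.

For the other bound, let $\Phi(s)=r(sz)$ with $|z|=1$. Sort the positive coordinates of $z$ in decreasing order and cut them into consecutive groups. Group $t$ starts with the largest remaining coordinate $a_t$ and takes $\lfloor1/a_t\rfloor$ coordinates, or all that remain.

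Dividing $s$ equally within one group is sustainable and gives each member $i$ at least $sz_i$. So if there are $k$ groups, one of them pays at least $\Phi(s)/k$. It remains to show $k\le m_h+2$.

Suppose $m=k-2\ge1$. For $t<k$, the coordinates in group $t$ sum to at least $\lfloor1/a_t\rfloor a_{t+1}\ge a_{t+1}/(2a_t)$. Group $k-1$ is full and has fewer than $h$ members, so $a_{m+1}>1/h$. The inequality of arithmetic and geometric means gives
$$2\ge\sum_{t=1}^m\frac{a_{t+1}}{a_t}\ge m\Big(\frac{a_{m+1}}{a_1}\Big)^{1/m}\ge mh^{-1/m}.$$
Thus $(m/2)^m\le h$, and $m\le m_h$.

**Part (b): The contracts.** Let $c$ be the seed cost and set $p=\epsilon c$. Choose prices $p=p_1>\dots>p_h\ge(1-\epsilon)p$ and quotas $I_i=nz_i$, where $z_1\ge\dots\ge z_h$ is a probability vector specified below.

Let $y\in K$ have $|y|\le1$ and support $J$ of size $k\ge1$. Along $J$, the coordinates of $y$ are nondecreasing. The set $P=\{i\in J:z_i>1/k\}$ is an initial segment of $J$, so $\sum_{i\in P}y_i\le|P|/k$. Hence
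$$\sum_i\min\{y_i,z_i\}\le\frac{|P|}k+\sum_{i\in J\setminus P}z_i\le\sum_{i=1}^k\min\{z_i,1/k\}.$$
We bound the last sum for two choices of $z$.

- For $z_i=1/(iL_h)$, it is at most $\int_0^k\min\{1/(tL_h),1/k\}\,dt=(1+\ln L_h)/L_h$.
- For $z_1=(h+1)/(2h)$ and $z_i=1/(2h)$ otherwise, it equals $z_1$ when $k=1$. For $k\ge2$ it equals $1/k+(k-1)/(2h)$. This is convex in $k$ and equals $(h+1)/(2h)$ at both $k=2$ and $k=h$.

With the better of the two choices,
$$r(y)\le\big(\rho+(1-\rho)\beta_h\big)pn\qquad\text{for all }y\in K\text{ with }|y|\le1.\tag{2}$$
An allocation with $\nu(S)>\epsilon$ has negative profit. For all other allocations, Theorem 1 and (2) give the stated upper bound.

**Part (b): A cheap seed set.** We have $n/d=\operatorname{tr}W^2\le1+n\lambda^2$ and $n\ge2d$, so $1/d\le2\lambda^2$. Let $k=\lceil\epsilon^{-2}\ln(2/\epsilon)\rceil\le3\epsilon^{-5/2}$. The first $k$ users of a pointer walk fail to be distinct with probability at most
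$$k^2/(2d)\le9\epsilon^{-5}\lambda^2\le\epsilon/2.$$
A uniformly random set of $\lceil\epsilon^2n\rceil$ users misses $k$ given users with probability at most $(1-\epsilon^2)^k\le\epsilon/2$. So some set $S$ of this size has $s(S)\ge1-\epsilon$. Its cost is at most $2\epsilon pn$.

The vector $z$ is sustainable under both the empty and the reversed ranking. In either case, Theorem 2 gives delivered revenue at least $(1-\epsilon)^2pn-\epsilon pn$. The profit is therefore at least $(1-5\epsilon)pn$. □

### E PROOF OF THEOREM 6

**Construction.** Move $z$ by at most $\epsilon/2$ to a rational probability vector whose $2^h$ subset sums are distinct. Let $\kappa>0$ be the smallest gap between these sums, and put $\eta=\min\{\epsilon/20,\kappa/(20h)\}$.

The network has sources $o_1,\dots,o_h$ with no incoming edges. It also has $N$ consumers, in groups $V_1,\dots,V_h$ of sizes $z_1N,\dots,z_hN$, where $N\ge2h/\eta$ is large. A consumer in $V_l$ receives

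- weight $(1-2\eta)/h$ from every source,
- an extra $\eta^2$ from $o_l$, and
- weight $\eta/N$ from every other consumer.

Her incoming weights sum to at most 1.

**Activation.** The empty allocation satisfies (b) with $y=0$. Fix an allocation of $a\ge1$ sources, and let $J$ be the set of products that receive the most sources. Since $\eta+\eta^2<(1-2\eta)/h$, every consumer always finds each product in $J$ heavier than each product outside $J$. So consumers only ever hold products in $J$.

Put $\pi=a(1-2\eta)/h\ge1/(2h)$, and call a consumer *early* if $\theta_v\le\pi$. Early consumers are activated at step 1. Consumers with $\theta_v>\pi+\eta+\eta^2$ are never activated. Let $e_lN$ be the number of early consumers in $V_l$. For large $N$, the following event $\mathcal E$ has probability at least $1-\eta$: we have $\sum_l|e_l-\pi z_l|\le\eta$, and at most $2\eta N$ other consumers are ever activated.

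**A deterministic process.** At step 1, all early consumers of $V_l$ take the same product $\chi_1(l)$, which does not depend on the thresholds. Given $\chi_t$, put
$$y_i^t=\pi\sum_{l:\chi_t(l)=i}z_l.$$
Obtain $\chi_{t+1}$ by applying the switching rule to each group, using $y^t$ as the weights. This process stops at a vector $y\in K$ with $|y|=\pi\le1$.

We claim that on $\mathcal E$, every early consumer of $V_l$ holds $\chi_t(l)$ after each step $t\ge1$. Suppose this holds for $t$, and let $Y_i^t$ be the fraction of consumers holding product $i$. Then $|Y^t-y^t|\le3\eta$. For every consumer $v$ and all $i,j\in J$,
$$\Big|\frac{w_j^t(v)-w_i^t(v)}{\eta}-(y_j^t-y_i^t)\Big|\le3\eta+\eta+\frac1N\le5\eta<\pi\kappa.$$
If $i\ne j$ and one of $y_i^t,y_j^t$ is positive, these two numbers differ by at least $\pi\kappa$. The true weights of $i$ and $j$ then compare in the same way as $y_i^t$ and $y_j^t$.

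An early consumer's current product has positive $y^t$, so the same products qualify in both processes. These products also have positive $y^t$, so their order is the same in both. The consumer therefore moves to $\chi_{t+1}(l)$, which proves the claim.

**Conclusion.** Counting the sources changes the share vector by at most $2h/N\le\eta$. So $|X-y|\le4\eta$ on $\mathcal E$, and $\mathbb E|X-y|\le6\eta$. This proves (b).

In (a), the extra weight gives $\chi_1(l)=l$, and nobody switches. Thus $y=(1-2\eta)z$, and the distance from $\mathbb EX$ to the original target is at most $8\eta+\epsilon/2\le\epsilon$. □
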